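# A Min–Max Proof That Robust Training Is $\Sigma_2^P$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marro and Lombardi (2023) proved that it is $\Sigma_2^P$-complete to decide whether some parameter set makes a ReLU classifier robust on a single input. We give a short proof. The network is a CNF formula in which conjunction is read as minimum and disjunction as maximum. Its literals are affine functions, chosen so that neither the attacker nor the defender gains from non-Boolean values. The reduction therefore needs no step functions, precision bounds or constraints on the parameters. The same network handles every $L^p$ norm, and its parameter-free case shows that attacks are $\mathit{NP}$-hard.

## 1. Introduction

An adversarial attack has to find one perturbation that changes a prediction, while robust training has to find parameters that withstand all of them. Marro and Lombardi (2023) turned this difference into a statement about complexity: for ReLU classifiers, the first task is $\mathit{NP}$-complete and the second is $\Sigma_2^P$-complete. The latter is their main theorem. Most of its proof is spent making a real-valued network behave exactly like a Boolean circuit. We show that this simulation can be skipped.

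First, we prove the theorem with *a network defined in one line, and one rounding step in each direction*. The only hardness result we use is the classical one for quantified 3CNF formulae, which is also the starting point of the original proof.

Second, we observe that *the shorter argument gives more*. It applies when every parameter set is valid, it works on any input space containing the Boolean cube, and it can be carried out with two hidden layers.

Finally, we recover the companion results on other norms, on polynomial-time classifiers and on attacks, *all from the same reduction*.

## 2. Background and Formalization

We work in the setting of Marro and Lombardi (2023).

**Robustness.** For an input space $X\subseteq\mathbb R^n$ and $0<p\le\infty$, write $B_p(x,\varepsilon)=\{x'\in X:\|x-x'\|_p\le\varepsilon\}$.

**Definition 2.1** (Local robustness). A classifier is $(\varepsilon,p)$-locally robust on $x\in X$ if it is constant on $B_p(x,\varepsilon)$.

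**Networks and Input Spaces.** The theorem concerns the following classifiers and spaces.

**Definition 2.2** (ReLU classifier). A ReLU network is a circuit built from inputs and constants by addition, multiplication by a constant, and $\operatorname{ReLU}(t)=\max(t,0)$. It computes one score per class and predicts the class with the highest score, breaking ties by lowest index. In a parameterized classifier $f_\theta$, certain designated constants form the parameter set $\theta$.

**Definition 2.3** (FSFP space). A space $X\subseteq\mathbb R^n$ is fixed-size fixed-precision (FSFP) if its points have representations of bounded length and the distances between distinct points are bounded away from zero.

**Encodings.** The upper bounds use the conventions implicit in the original membership proof. Numbers in an instance are rational. Inputs and parameter sets are encoded by strings of length polynomial in the instance. These strings can be recognized, and membership in $B_p(x,\varepsilon)$ can be tested, in polynomial time.¹

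For the lower bounds, we may use any spaces $X\supseteq\{0,1\}^n$, one for each dimension, and any parameter format that represents $0$ and $1$. The original reduction needs these values too.

**The Class $\Sigma_2^P$.** A language is in $\Sigma_2^P$ if membership of an instance $I$ can be written as $\exists a\,\forall b\;A(I,a,b)$, where $a,b$ have polynomial length and $A$ is a polynomial-time predicate.

**Theorem 2.4** (Stockmeyer, 1976; Wrathall, 1976). *Let $co\Pi_2 3\mathit{SAT}$ be the set of 3CNF formulae $\varphi(u,y)$ for which some Boolean vector $u$ makes $\varphi(u,y)$ false for every Boolean vector $y$. This set is $\Sigma_2^P$-complete under polynomial-time many-one reductions.*

¹ For $p=\infty$, the case of the main theorem, and for integer $p$, comparing a distance with $\varepsilon$ is rational arithmetic. For arbitrary real $p$, some assumption is unavoidable. On $X=\{0,1\}^2$, the classifier that singles out $(1,1)$ is robust at the origin exactly when $\varepsilon<2^{1/p}$, which is undecidable if $p$ is uncomputable.

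## 3. A Direct Route to the Asymmetry

In this section we explain the idea, state the results and compare the argument with earlier ones. Complete proofs are in the appendices.

### 3.1. Intuition

As in the original reduction, the defender chooses $u$ through the parameters and wants $\varphi$ to be false. The attacker chooses $y$ through the input and wants $\varphi$ to be true. Both may play real numbers. Three observations show why this does no harm:

- If positive numbers count as true, then $\min$ and $\max$ compute conjunction and disjunction on all real arguments.
- The attacker could cheat only by making a literal and its negation both true. This is impossible if their values sum to $0$.
- The defender could cheat only by making a literal and its negation both false. This is impossible if their values sum to $1$.

It is thus enough to give the two players different negations.

### 3.2. Complexity of Robust Training

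The next three statements are Theorem 3.7 and Corollaries 3.8 and 3.9 of Marro and Lombardi (2023). The last sentence of the theorem is an addition.

**Theorem 3.1** (Robust training on one input is $\Sigma_2^P$-complete). *Consider tuples $\langle x,\varepsilon,f_\theta,v\rangle$, where $x$ lies in an FSFP space, $f_\theta$ is a parameterized ReLU classifier, and $v$ is a polynomial-time validity test for parameter sets. Let $\mathit{PL\text{-}ROB}_p$ consist of the tuples satisfying*

$$
\exists\theta\;\Big(v(\theta)=1\ \wedge\ \forall x'\in B_p(x,\varepsilon)\;\; f_\theta(x')=f_\theta(x)\Big).\tag{1}
$$

*Then $\mathit{PL\text{-}ROB}_\infty$ is $\Sigma_2^P$-complete. Hardness holds even when $v$ is identically $1$.*

**Corollary 3.2.** *The same holds for $\mathit{PL\text{-}ROB}_p$, for every $0<p\le\infty$.*

**Corollary 3.3.** *The same holds when arbitrary polynomial-time classifiers are allowed.*

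The original statement prints an implication in place of the conjunction in (1), although its proof uses the conjunction. Our proof covers both readings, since they coincide when $v\equiv1$.

The argument has two further consequences. The second is Theorem 3.1 of the original paper, with its Corollaries 3.2–3.4.

**Corollary 3.4.** *Hardness holds for networks with two hidden layers, for every $p$ and with $v\equiv1$.*

**Corollary 3.5.** *For every $0<p\le\infty$, it is $\mathit{NP}$-complete to decide whether a given ReLU classifier $f$ has $f(x')\ne f(x)$ for some $x'\in B_p(x,\varepsilon)$. This remains true if a target class is prescribed, and for polynomial-time classifiers.*

### 3.3. Relevance of the Proof and Related Work

**The Original Proof.** Marro and Lombardi (2023, Appendices A, B and D) track a lower bound $\mu$ on the spacing of representable values and use it to build step functions of slope $1/\mu$. From these they build Boolean gates and comparisons, which binarize the input, evaluate the formula and detect the center of the ball. The validity test forces the parameters to be Boolean, and finite $p$ receives a further argument.

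We keep their source problem, their assignment of variables to parameters and inputs, their threshold $1/2$, and their membership argument. The gadgets and the validity test are replaced by one min–max expression and a unit clause.

**Other Encodings of Formulae.** Reductions from 3SAT to ReLU verification go back to Katz et al. (2017), and Ruan et al. (2018) represented truth values by signs. Sälzer and Lange (2021) found gaps in both arguments and gave a reduction with a gadget that forces inputs to be Boolean. Nguyen (2027) streamlines and formalizes that approach. Reading the connectives as $\min$ and $\max$ is classical in many-valued logic; see Zadeh (1965).

The closest construction is due to Wurm (2026, Lemma 2.5). His network clamps each literal to $[0,1]$, clamps each clause sum, and adds the results to count satisfied clauses. He shows that no real input scores higher than its rounding, which is also the idea of our Lemma A.1. Combined with a test restricting the parameters to Boolean values, his lemma would give the hardness of (1). This is the shortest route we know from earlier work.

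Our proof drops both rounds of clamping, the counting and the restriction on the parameters. With his encoding the restriction matters. Wurm's $\Sigma_2^P$-completeness theorem for backdoor triggers uses a quantized alphabet, and he notes that a continuous player could set a literal and its negation both to zero. The defender's separate negation removes this possibility in our setting. It is the one ingredient that we have not seen in these reductions.

**Other Second-Level Results.** Myrisiotis (2026) proves $\Sigma_2^P$-completeness for a different task, that of assembling a network from a given multiset of weights.

## 4. Conclusion

The gap between attacking and robustly training a ReLU classifier can be read directly from a CNF formula evaluated over the reals. Once each player has a suitable negation, rounding takes place only in the analysis, and the network never has to perform it. Like the original theorem, the result is a worst-case statement in which the instance specifies the architecture and the trainable constants.

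## A. Proof of Theorem 3.1

### A.1. $\mathit{PL\text{-}ROB}_\infty\in\Sigma_2^P$

Condition (1) is equivalent to

$$
\exists\theta\;\forall x'\;\Big[v(\theta)=1\ \wedge\ \big(x'\notin B_\infty(x,\varepsilon)\ \vee\ f_\theta(x')=f_\theta(x)\big)\Big].
$$

Both quantified strings have polynomial length, and the bracket can be evaluated in polynomial time. For the reading with an implication, replace $\wedge$ by $\Rightarrow$.

### A.2. $\mathit{PL\text{-}ROB}_\infty$ is $\Sigma_2^P$-Hard

We reduce from $co\Pi_23\mathit{SAT}$. Given a formula $\varphi$ in the variables $u_1,\dots,u_k$ and $y_1,\dots,y_{n-1}$, add a unit clause on a fresh variable to obtain $\psi=\varphi\wedge(y_n)$. For each $u$, the formula $\psi(u,\cdot)$ is satisfiable exactly when $\varphi(u,\cdot)$ is.

**Truth Values.** For parameters $\theta\in\mathbb R^k$ and an input $x\in\mathbb R^n$, give the literals the values

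$$
[u_i]=\theta_i,\qquad[\neg u_i]=1-\theta_i,\qquad[y_j]=x_j-\tfrac12,\qquad[\neg y_j]=\tfrac12-x_j.
$$

Let $r$ round a real vector to a Boolean one, sending coordinates above $\frac12$ to $1$ and all others to $0$.

**Definition of $f_\theta$.** Class $0$ has the constant score $\frac14$, and class $1$ has the score

$$
g_\theta(x)=\min_{C\in\psi}\;\max_{\ell\in C}\;[\ell],\tag{2}
$$

where $C$ ranges over clauses and $\ell$ over literals. This is a ReLU network of linear size, by the standard identities $\max(a,b)=b+\operatorname{ReLU}(a-b)$ (see Carlini et al., 2017) and $\min(a,b)=-\max(-a,-b)$. By (2):

- **(F)** If all literals of some clause have value at most $0$, then $f_\theta(x)=0$.
- **(T)** If every clause has a literal of value at least $\frac12$, then $f_\theta(x)=1$.

The query is $q(\varphi)=\langle\mathbf 0,1,f_\theta,v\rangle$ with $v\equiv1$. It is computable in polynomial time, and its ball contains $\{0,1\}^n$.

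**Lemma A.1.** *If $\varphi\in co\Pi_23\mathit{SAT}$, then $q(\varphi)\in\mathit{PL\text{-}ROB}_\infty$.*

*Proof.* Choose a Boolean $u$ for which $\psi(u,\cdot)$ is unsatisfiable, and set $\theta=u$. For any $x\in\mathbb R^n$, some clause is false under the assignment $(u,r(x))$. Its literals all have value at most $0$: a false $u_i$ or $\neg u_i$ has value $0$, a false $y_j$ has $x_j\le\frac12$, and a false $\neg y_j$ has $x_j>\frac12$. By (F), $f_\theta(x)=0$. Thus $f_\theta$ is constant. ∎

**Lemma A.2.** *If $\varphi\notin co\Pi_23\mathit{SAT}$, then $q(\varphi)\notin\mathit{PL\text{-}ROB}_\infty$.*

*Proof.* For any $\theta\in\mathbb R^k$, choose a Boolean $y$ for which $\psi(r(\theta),y)$ is true, and set $x=y$. Every true literal has value at least $\frac12$: a true $y_j$ or $\neg y_j$ has value $\frac12$, a true $u_i$ has $\theta_i>\frac12$, and a true $\neg u_i$ has $\theta_i\le\frac12$. By (T), $f_\theta(y)=1$.

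At the origin, the only literal of the clause $(y_n)$ has value $-\frac12$, so $f_\theta(\mathbf 0)=0$ by (F). Since $y$ lies in the ball, $f_\theta$ is not robust. ∎

The two lemmas and Theorem 2.4 give hardness, which completes the proof of Theorem 3.1. ∎

*Remark.* The lemmas use only that the ball contains $\{0,1\}^n$ and that its center has last coordinate at most $\frac12$. They therefore also apply to the center $(\frac12,\dots,\frac12)$ and radius $\frac12$ of the original reduction.

## B. Proofs of the Corollaries

### B.1. Proof of Corollary 3.2

For membership, put $B_p$ in place of $B_\infty$ in Appendix A.1. For hardness, change the radius to $n^{\lceil1/p\rceil}$. A Boolean vector has $L^p$ norm at most $n^{1/p}$, so the ball still contains $\{0,1\}^n$ and both lemmas apply unchanged. ∎

Any prescribed rational radius $\varepsilon>0$ works as well. Take $\delta=\varepsilon/n^{\lceil1/p\rceil}$ and use the classifier $x\mapsto f_\theta(x/\delta)$ on a space containing $\{0,\delta\}^n$.

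### B.2. Proof of Corollary 3.3

Appendix A.1 uses only that the classifier can be evaluated in polynomial time. The hard instances of Appendix A.2 have this property. ∎

### B.3. Proof of Corollary 3.4

The lemmas depend on the network only through (F) and (T). Replace (2) by the following score, whose outer layer is the clause gadget of Katz et al. (2017):

$$
\frac12-\sum_{C\in\psi}\operatorname{ReLU}\Big(\frac12-\sum_{\ell\in C}\operatorname{ReLU}([\ell])\Big).
$$

This network has two hidden layers. Under the hypothesis of (F), one term of the outer sum equals $\frac12$ and the others are nonnegative, so the score is at most $0$. Under the hypothesis of (T), every term vanishes, so the score is $\frac12$. Hence (F) and (T) still hold. ∎

### B.4. Proof of Corollary 3.5

In each variant, the adversarial example is a certificate that can be checked in polynomial time. For hardness, apply the construction to a 3SAT instance $\varphi$, taking $k=0$ and the radius used above for the given $p$. By the two lemmas, the ball contains an adversarial example exactly when $\varphi$ is satisfiable. The center has class $0$ and there are only two classes, so targeting class $1$ is the same problem. ∎
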